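# Distance Queries Beat Betweenness Queries for Verifying Some Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The known worst-case upper bounds for verifying a bounded-degree graph are the same for betweenness queries and for distance queries. We show that this agreement fails graph by graph. We construct connected unweighted $n$-vertex graphs that can be verified with $O(n)$ distance queries but need many more betweenness queries. For maximum degree at most a large absolute constant, and infinitely many $n$, they need $n\cdot 2^{\Omega((\log n)^{1/3})}$. For a maximum degree $\Delta$ that may grow up to a small power of $n$, they need $\Omega(n\Delta/\log^2 n)$, which gives a polynomial gap. Both bounds hold for randomized algorithms that know the hidden graph to be the input graph plus at most one edge. They follow from a general construction that turns a low-diameter graph that is hard for distance queries into a graph that is hard only for betweenness queries.

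## 1. Introduction and previous work

A verification algorithm receives a graph $\hat G$ and must decide whether a hidden graph on the same vertices is equal to it. A distance query returns the distance between two vertices of the hidden graph. A betweenness query, introduced by Abrahamsen et al. (2016), reports only whether one vertex lies on a shortest path between two others.

Kannan et al. (2018) verified connected bounded-degree graphs with $n^{1+o(1)}$ distance queries. Their greedy algorithm also adapts to its input: apart from one query per edge, it is within a logarithmic factor of the best algorithm for the given $\hat G$. Janardhanan (2017) obtained the same worst-case bound from the weaker oracle.

**Theorem 1 (Janardhanan, 2017)** *A connected unweighted graph of maximum degree $\Delta$ can be verified with $n^{1+O(\sqrt{(\log\log n+\log\Delta)/\log n})}$ betweenness queries.*

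The accompanying lower bound is $\Omega(n)$. Janardhanan also remarks that the known betweenness bounds depend more heavily on $\Delta$ than the distance bounds do.

The two oracles have been compared for graph learning as well. For bounded degree, Abrahamsen et al. (2016) matched the $\tilde O(n^{3/2})$ distance bound of Kannan et al. (2018). Buraczewski and Gawrychowski (2026) lowered the distance bound to $n^{4/3+o(1)}$, and noted that recovering a distance from betweenness queries appears to require a whole shortest path. The $\Omega(n\log n)$ lower bound for learning, due to Bastide and Groenland (2025), applies to both oracles.

It is natural to hope that Theorem 1 reflects a general simulation, in which every unweighted graph is about as cheap to verify with betweenness queries as with distance queries. We rule this out. Write $D(\hat G)$ for the deterministic distance complexity of verifying $\hat G$, and $B(\hat G)$ for the randomized betweenness complexity.

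**Theorem 2** *There are absolute constants $\Delta_0$ and $C$ for which the following hold.*

1. *For infinitely many $n$ there is a connected unweighted $n$-vertex graph $\hat G$ of maximum degree at most $\Delta_0$ with $D(\hat G)=O(n)$ and $B(\hat G)\ge n\cdot 2^{\Omega((\log n)^{1/3})}$.*
2. *For all integers $N\ge\Delta\ge124$ there is a connected unweighted graph $\hat G$ of maximum degree at most $\Delta$, on $n\in[N,N^C]$ vertices, with $D(\hat G)=O(n)$ and $B(\hat G)=\Omega(n\Delta/\log^2 n)$.*

By the first part, no simulation has overhead $f(\Delta)\operatorname{polylog}n$, whatever the function $f$. By the second, the gap is polynomial already for degree at most $n^\varepsilon$, for each fixed $\varepsilon>0$. Theorem 1 leaves no room for a polynomial gap when $\Delta=n^{o(1)}$. These results compare the oracles on the same graph. They do not separate the two worst-case complexities, and our constants are very large.

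The construction places many copies of a hard graph in series along long shortest paths, so that one distance query tests many copies. A betweenness query detects only a change in the difference between two nearly equal route lengths. We arrange that any two such routes cross the same copies in the same way, with $O(1)$ exceptions.

The long paths follow the alternation product of Hesse (2003), and placing gadgets along them resembles the obstacle product of Abboud and Bodwin (2017). Those constructions control the shortest paths between designated pairs. We must control the nearly shortest paths between all pairs. For this we use the energy of a Frenkel–Kontorova chain with a piecewise parabolic potential (see Aubry, 1983), and midpoint rounding from discrete convex analysis (see Murota, 2003). Everything we need from these ideas is proved below.

### 1.1. The problem

All input and hidden graphs are connected, undirected and unweighted, and $\delta$ denotes distance. The query $\operatorname{bet}(u,x,v)$ is true when $\delta(u,x)+\delta(x,v)=\delta(u,v)$ in the hidden graph $G$.

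$D(\hat G)$ is the least number of distance queries with which a deterministic algorithm decides whether $G=\hat G$. $B(\hat G)$ is the least number of betweenness queries with which a randomized algorithm decides this with error at most $1/3$. Our lower bounds use only $G=\hat G$ and graphs $G=\hat G+e$, all of which obey the stated degree bounds.

**Definition 3** *For a non-edge $e$ of $H$, let $\gamma^H_e(u,v)=\delta_H(u,v)-\delta_{H+e}(u,v)$. The pair $(u,v)$ **covers** $e$ if $\gamma^H_e(u,v)>0$. Let $\tau(H)$ be the largest $\tau$ for which some random non-edge of $H$ is covered by each fixed pair with probability at most $1/\tau$.*

**Observation 1 (Kannan et al., 2018)** *To verify $H$ with distance queries, it suffices to query its edges and a set of pairs covering all its non-edges.*

Indeed, the edge queries show that $H\subseteq G$, and any further edge shortens a queried distance. Linear programming duality and greedy set cover then give $D(H)\le |E(H)|+O(\tau(H)\log|V(H)|)$.

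## 2. Lower bounds for the distance oracle

The main construction takes a graph $H$ of small diameter for which $\tau(H)/|E(H)|$ is large. When large degree is allowed, a star will do.

**Observation 2** *A star with $s\ge2$ leaves has $\tau=\binom s2$, since each pair covers at most one non-edge.*

For bounded degree we know of no published example that we could quote, so we build one.

**Theorem 4** *For every sufficiently large even $k$ there is a connected graph $H$, of maximum degree bounded by an absolute constant, with $2^{O(k^3)}$ vertices, diameter $O(k^3)$ and $\tau(H)/|E(H)|=\Omega(2^k/k^7)$.*

Let $q=2^{13}$. A *flag* is a chain $V_0\subset\dots\subset V_k$ of subspaces of $\mathbb F_q^{5k}$ with $\dim V_i=2i+1$. We call $V_k$ its *top space*. For a vector $c\ne0$, let $r_c(V)=\min\{i:c\in V_i\}$, with value $\infty$ if $c\notin V_k$.

A *step* from $V$ has two stages. First choose, for each $i<k$, a uniform subspace $U_i$ of dimension $2i+2$ between $V_i$ and $V_{i+1}$. Then choose, for each $i\le k$, a uniform $V'_i$ of dimension $2i+1$ between $U_{i-1}$ and $U_i$, where $U_{-1}=0$ and $U_k=\mathbb F_q^{5k}$. The transition matrix is symmetric, since a step is two moves of a random walk on a biregular bipartite graph. Steps have three properties.

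- **(F1)** If $r_c(V)$ and $r_c(V')$ are both finite, they differ by at most 1. If exactly one is finite, it equals $k$. This is because $V_i\subset V'_{i+1}$ and $V'_i\subset V_{i+1}$ for $i<k$.
- **(F2)** If $r_c(V)=\infty$, then $\Pr[r_c(V')<\infty]\le q^{1-3k}$, because $V'_k/U_{k-1}$ is a uniform line in a space of dimension $3k$.
- **(F3)** If $r_c(V)=i<\infty$, then $\Pr[r_c(V')\le i]\le2/q$. Indeed, $c\in U_{i-1}$ with probability at most $1/q$, and otherwise $c\in V'_i$ with probability at most $1/q$.

A *type* is a $k$-tuple of flags, so there are $X=2^{O(k^3)}$ types. Let $P$ be the transition matrix of independent steps in all $k$ flags. Put $\ell=65k$ and $Y=2^{k(2\ell+1)}$, and create $Y$ *terminals* of each type. Write $y_i$ for the $i$th flag of a terminal $y$.

The *cell* of a sequence $c_1,\dots,c_j$ of nonzero vectors consists of the terminals $y$ with $r_{c_i}(y_i)<\infty$ for all $i\le j$. It is *full* if $j=k$. A terminal $y'$ is *fresh for $(x,y)$* if, for some $i$, a vector lies in the top spaces of $x_i$ and $y'_i$ but not in that of $y_i$.

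**Lemma 5** *There is a graph $\Gamma$ on the terminals, of average degree at least $2^{k-1}$, with the following properties.*

1. *The types of adjacent terminals are one step apart.*
2. *There is no cycle of length at most $2\ell$, and no full cell contains a path with $\ell$ edges.*
3. *For all terminals $x,y$, fewer than $k^4$ neighbours of $y$ are fresh for $(x,y)$.*

**Proof** We use the standard deletion method. Join each pair $y,y'$ independently with probability $2^kP(y,y')/Y$, where $P$ is evaluated at their types. With probability $1-o(1)$ there are at least $2^kXY/3$ edges.

By (F2), the expected number of neighbours of $y$ that are fresh for $(x,y)$ is at most $2^k k\,q^{2k+1}q^{1-3k}\le1$. The number reaches $k^4$ with probability at most $1/(k^4)!$. A union bound gives property 3 with probability $1-o(1)$.

The expected number of $j$-cycles is at most $2^{kj}\operatorname{tr}P^j\le2^{kj}X$. Summing over $j\le2\ell$ gives at most $XY$.

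If $r_c$ stays finite for $\ell$ steps, it fails to increase in at least $(\ell-k)/2\ge\ell/4$ of them. By (F3), this has probability at most $2^\ell(2/q)^{\ell/4}=4^{-\ell}$. So the expected number of $\ell$-edge paths inside full cells is at most $q^{5k^2}XY\,2^{k\ell}4^{-k\ell}=XY$.

With probability at least $3/4$ there are at most $8XY$ forbidden paths and cycles. Delete an edge from each. ■

We now build a graph $H_0$ in which terminals adjacent in $\Gamma$ are hard to tell apart. The edges of $\Gamma$ are not included in it.

Consider words $\nu=(b_1,c_1)\cdots(b_j,c_j)$ with $j\le k$, $b_i\in\{0,1\}$ and $c_i\ne0$. Let $C_\nu$ be the cell of $c_1,\dots,c_j$. Define $f_\nu:C_\nu\to\{0,\dots,k\}$ to be zero for the empty word, and put
$$f_{\nu(0,c)}(y)=\max\{f_\nu(y),r_c(y_{j+1})\},\qquad f_{\nu(1,c)}(y)=r_c(y_{j+1}).$$
By (F1), $f_\nu$ changes by at most 1 along an edge of $\Gamma[C_\nu]$.

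Each word has a *block* with a distinguished *top* vertex.

- If $j<k$, the block consists of three complete $q^{10}$-ary trees of depth $k/2$, each with leaves indexed by $\mathbb F_q^{5k}$. The first and second trees share their leaves, and the second and third share their root. The top is the root of the first. For $c\ne0$, leaf $c$ of the first tree is the top of block $\nu(0,c)$, and leaf $c$ of the third is the top of block $\nu(1,c)$.
- If $j=k$, the block is *final*. It is a tree rooted at its top, with at most two children per vertex. All leaves of all final blocks have the same depth $O(k^3)$. Vertices are labelled by sets: the root by $C_\nu$, the leaves by singletons, and each inner vertex by the union of its children's labels. Every label is either connected in $\Gamma$ or a union of components of $\Gamma[C_\nu]$.

Final blocks exist because $\Gamma[C_\nu]$ is a forest. Repeatedly halve its set of components. Then repeatedly split a tree with $s\ge2$ edges into two subtrees with at most $2s/3$ edges each. Split single edges into their endpoints, and repeat labels to equalize the depths.

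The blocks together form the *core*, whose diameter is $W=O(k^3)$. Make each terminal $y$ the root of a complete binary tree, all of the same sufficient depth $O(k^3)$. For every final block $\nu$, join each leaf labelled $\{y\}$ to its own leaf of this tree by a path of length $W+f_\nu(y)$. The tree and these paths form the *attachment* of $y$. This completes $H_0$. It has bounded degree, $2^{O(k^3)}$ vertices and diameter $O(k^3)$.

**Lemma 6** *For every vertex $u$ of $H_0$ and every terminal $y$, at most $k^4$ neighbours $y'$ of $y$ in $\Gamma$ satisfy $\delta(u,y')\le\delta(u,y)-2$.*

**Proof** Let $\nu$ have length $j$. From the top of $\nu$, a terminal $y$ can be reached by descending through the blocks and then following its attachment exactly when $y\in C_\nu$. We claim that the shortest such route has length $W_j+f_\nu(y)$, where $W_j$ depends only on $j$. This is clear for $j=k$. For $j<k$, the routes through $\nu(0,c)$ and $\nu(1,c)$ have lengths
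$$k/2+W_{j+1}+\max\{f_\nu(y),r_c(y_{j+1})\}\quad\text{and}\quad 3k/2+W_{j+1}+r_c(y_{j+1}).$$
Since $f_\nu\le k$ and some $c$ has $r_c(y_{j+1})=0$, the claim follows with $W_j=W_{j+1}+k/2$.

Choose a terminal $x$ from $u$ as follows. If $u$ is outside the core, take the terminal whose attachment contains $u$. If $u$ is in a final block, take a member of its label. Otherwise take a member of the cell of the deepest block containing $u$.

Call a neighbour $y'$ of $y$ *exceptional* if it is fresh for $(x,y)$, or if it follows $y$ on a path of $\Gamma$ from $y$ to $x$ with fewer than $\ell$ edges. There is at most one such path, so at most $k^4$ neighbours are exceptional. We show that all others satisfy $\delta(u,y)\le\delta(u,y')+1$.

If $u$ is outside the core, a shortest path to $y'\ne x$ enters the core at a leaf labelled $\{x\}$, and we may replace $u$ by that leaf. So let $u$ be in the core. By the choice of $W$, a shortest path to $y'$ stays in the core until it leaves for good, at a leaf $z$ labelled $\{y'\}$. Let $\nu$ be the deepest block such that both $u$ and $z$ lie in or below it. Then $x,y'\in C_\nu$. Since $y'$ is not fresh, $y\in C_\nu$ too.

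Suppose $\nu$ is final. The label of the lowest common ancestor of $u$ and $z$ contains $x$ and $y'$. If it omitted $y$, it would not be a union of components, so it would be connected. Then $C_\nu$ would contain a path $y,y',\dots,x$, making $y'$ exceptional. Hence the label contains $y$. Descending to a leaf labelled $\{y\}$ instead of $z$ adds at most 1 to the length.

Otherwise the path passes through the top of a child $\nu'=\nu(b,c)$, and its remainder has length $W_{j+1}+f_{\nu'}(y')$. If $y\in C_{\nu'}$, we again reach $y$ at an extra cost of at most 1. If not, (F1) gives $f_{\nu'}(y')=k$. Choose $c^*$ with $r_{c^*}(y_{j+1})=0$. The top of $\nu(1,c^*)$ is within distance $k$ of the top of $\nu'$, and within distance $W_{j+1}$ of $y$. So we reach $y$ at no extra cost. ■

**Proof [Proof of Theorem 4]** Let $J$ be the least power of two with $J\ge|V(H_0)|$. Hang a complete binary tree with $J$ leaves from each terminal, and let $\lambda=O(k^3)$ be the resulting diameter. Extend each new leaf by a pendant path of length $\lambda$. Call the tips belonging to $y$ by the names $y^1,\dots,y^J$. This is $H$, and $|E(H)|=O(XYJk^3)$.

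Let $F$ consist of the non-edges $\{y^i,y'^i\}$ with $yy'\in E(\Gamma)$. Then $|F|\ge2^{k-2}XYJ$. Suppose that
$$\delta(u,y'^i)+1+\delta(y^i,v)<\delta(u,v).$$
Let $t_u,t_v$ be the heights of $u,v$ on pendant paths, taken to be zero off these paths. The right side is at most $t_u+\lambda+t_v$. The left side exceeds $t_u+2\lambda+t_v$ unless $u$ is on the path of $y'^i$ or $v$ is on the path of $y^i$.

By symmetry, consider the second case. Then $v$ determines $y$ and $i$, and $\delta(u,y'^i)\le\delta(u,y^i)-2$. Let $u_0$ be the vertex of $H_0$ nearest to $u$. Either $y'=u_0$ or $\delta(u_0,y')\le\delta(u_0,y)-2$. By Lemma 6, each pair therefore covers at most $2(k^4+1)$ members of $F$. A uniform member of $F$ gives the bound on $\tau(H)$. ■

## 3. Definitions

We now construct $\hat G$. The notation of Section 2 is no longer needed. Fix a connected graph $H$ with $g$ vertices and diameter $h\ge2$, and an integer $N\ge g$. Put
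$$d=20,\quad L=N^2+1000,\quad \rho=L^{40},\quad A=5L^2,\quad R=200L^4,\quad m=3R\rho L,$$
$$M=3dm,\qquad T=4LMAm,\qquad S=10dLm,\qquad \Lambda=200dmTS.$$
Choose a prime $p\in[\rho^d/(2g),\rho^d/g]$, and let $w=10h+20\lceil\log_2(2p^2)\rceil$. Then $w=O(h+\log N)$ and $w\le m$. A *link* is a path whose interior vertices are new and have degree two.

**Definition 7** *Identify $V(H)$ with a subset of $\mathbb F_p$. A **switch** has the following **parts**:*

- *a **copy** $K_{ij}$ of $H$ for each $(i,j)\in\mathbb F_p^2$;*
- *a **port** for each element of $V(H)\times\mathbb F_p$, which is a balanced binary tree with $p$ leaves;*
- *one **hub**, which is a balanced binary tree with $p^2+gp$ leaves.*

*Vertex $a$ of $K_{ij}$ is joined to a leaf of port $(a,i+aj)$ by a link of length $4w$, called a **leg**. The root of each port and one vertex of each copy are joined to leaves of the hub by links of length $5w$, called **stems**. Each leaf is used once. The ports receive distinct **labels** from $\{R,2R,\dots,\rho R\}^d$, in the same way in every switch.*

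Each part has diameter at most $w/10$. Two ports are joined to at most one common copy, and two copies to at most one common port.

**Definition 8** *A **state** consists of three **registers**, indexed modulo 3, each holding a point of $\{0,\dots,m\}^d$. The **levels** are the pairs $(k,r)$ with $0\le k\le L$ and $-T\le r\le T$, in lexicographic order. Those with first entry $k$ form **phase** $k$, and $(k,0)$ is its **free level**. On level $(k,r)$, register $k$ has **price** $|r|$ and the other two have price $2T+r$. The transition from $(j,T)$ to $(j+1,-T)$ is **junction** $j$.*

Let $\varphi(y)=\bar y(R-\bar y)$, where $\bar y=y\bmod R$. The function $\psi(y)=y^2+\varphi(y)$ interpolates $y^2$ linearly between multiples of $R$, so it is convex. For $0\le j<L$, put
$$Q_j(x,y,z)=A(z-x)^2+3j(z^2-x^2)+2x^2+y^2+2z^2.$$
Since $9j^2\le2A$ and $x^2+z^2\ge(x+z)^2/2$, we have
$$Q_j(x,y,z)\ge x^2+y^2+z^2.\tag{1}$$
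For a state whose registers $j-2,j-1,j$ hold $x,y,z$, define
$$E_j=\sum_{i=1}^d\big(Q_j(x_i,y_i,z_i)+\psi(y_i)\big).$$
Then $0\le E_j\le2dAm^2$, and a unit change in one coordinate changes $E_j$ by at most $3Am$.

**Definition 9** *The graph $\hat G$ has a **grid vertex** for each level and state. They are connected as follows.*

- *On each level, states differing by one unit in one coordinate are joined by a link. Its length is $S$ times the price of that register, or 1 if the price is zero.*
- *Equal states on consecutive levels are joined by a link of length $\Lambda$, or of length $\Lambda+SME_j$ at junction $j$.*
- *For $1\le k<L$ and $a,b\in(R\mathbb Z\cap[m/3,2m/3])^d$, there is a switch $(k,a,b)$ on level $(k,0)$. The root of its hub is the grid vertex whose registers $k-2,k-1,k$ hold $a,b,0$.*
- *In this switch, the root of the port labelled $\alpha$ has two **spokes**, which are links of length $\Lambda-12w$. One goes to state $(a,b,b-\alpha)$ on level $(k,-1)$. The other goes to state $(a,b,a+\alpha)$ on level $(k,1)$.*

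*The total number of copies is $n_c=(L-1)(\rho L+1)^{2d}p^2$. Finally, a pendant path of length $n_c|E(H)|w^2$, the **tail**, is attached to a grid vertex of the first level.*

Each level, including its switches, has diameter at most $\Lambda/20$. Links between levels have lengths in $[0.99\Lambda,1.01\Lambda]$.

Let $n_0$ be the number of vertices outside the switches and the tail. Then $n_0=O(LTm^{3d}\Lambda)$, so $n_0\Lambda=O(\rho^{70}L^{362})$. On the other hand, $n_c\ge\rho^{80}$. The switches have $O(n_cgw)$ vertices in total. Hence the number $n$ of vertices of $\hat G$ satisfies
$$n=\Theta(n_c|E(H)|w^2),\qquad n_0\Lambda=O(n),\qquad N\le n\le N^{O(1)}.\tag{2}$$

A *node* is a grid vertex or a vertex of a part. A node in a switch is assigned the state of the root of its hub. A spoke is assigned the state of its grid end.

**Definition 10** *Number the levels consecutively. A **trace** on the range of levels $\ell,\dots,\ell'$ is a sequence of states $s_\ell,\dots,s_{\ell'+1}$. It arrives at level $i$ in state $s_i$ and leaves in state $s_{i+1}$. Its **cost** is the sum of the prices of all its unit coordinate changes, plus $ME_j$ for each junction $j$ that it crosses. It is **optimal** if no trace with the same range and the same first and last states costs less.*

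**Definition 11** *A simple path from $u$ to $v$ is **nearly shortest** if its length is at most $\delta(u,v)+2h$. A **passage** of a path is a triple $(K,a,b)$ recording a maximal subpath inside a copy $K$, from $a$ to $b$.*

Subpaths of nearly shortest paths are nearly shortest.

## 4. Main result

**Theorem 12** *Let $H$ be a connected graph of maximum degree $\Delta$ and diameter $h\ge2$, and let $N\ge|V(H)|$. There is a connected unweighted graph $\hat G$ of maximum degree at most $\max\{\Delta+3,124\}$, on $n$ vertices with $N\le n\le N^{O(1)}$, such that*
$$D(\hat G)=O(n),\qquad B(\hat G)=\Omega\!\left(\frac{n\,\tau(H)}{|E(H)|\,(h+\log N)^2}\right).$$
*All implied constants are absolute.*

Section 4.1 describes the nearly shortest paths of the graph in Definition 9. Sections 4.2 and 4.3 derive the two bounds.

### 4.1. Nearly shortest paths

**Lemma 13** *A nearly shortest path between nodes visits the levels monotonically. When it is oriented upwards, the states of its endpoints and of its links between levels form an optimal trace.*

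**Proof** Leaving a level and returning takes at least $1.98\Lambda$ edges, while the level has diameter at most $\Lambda/20$. This proves monotonicity.

A path with trace $s$ on levels $\ell,\dots,\ell'$ has length at least
$$(\ell'-\ell)\Lambda+S\operatorname{cost}(s)-24wL.$$
Any trace $t$ with the same ends can be followed through the grids by a walk of length at most
$$(\ell'-\ell)\Lambda+S\operatorname{cost}(t)+(L+1)dm+12w.$$
Costs are integers, and $24wL+(L+1)dm+12w+2h<S$. So $\operatorname{cost}(s)\le\operatorname{cost}(t)$. ■

**Lemma 14** *A nearly shortest path between two nodes of one switch stays in the switch, and its endpoints determine its sequence of links. The sequence is the first available among: no link, one link, two legs, two stems.*

**Proof** The path cannot leave its level, and within the level the switch hangs from a single vertex. The stated sequence is unique. Any other sequence between the same parts is longer by at least $2w$. Crossing the at most three parts on the stated route costs at most $3w/10$, and $2h\le w/5$. ■

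**Lemma 15**

1. *Within each phase, an optimal trace changes a register only on the level of its range where that register is cheapest.*
2. *If its range contains at least three free levels, an optimal trace makes no change at a price of $T$ or more.*
3. *Let $s,t$ be traces on the same range, each costing at most $M$ more than the optimum for its own ends. Suppose their ends agree, except possibly for one unit in one coordinate at one end. Then at every junction their states differ by at most $L^2$ in each coordinate.*

**Proof** (1) The cheapest level is unique. Moving all changes of the register within the phase to that level preserves the junction states. It lowers the cost if any change was made elsewhere.

(2) Suppose a coordinate increases on level $i$ at price at least $T$. Its register has price zero on some level $i_0$ of the range, say with $i_0>i$. In $s_{i+1},\dots,s_{i_0}$, replace each value $x$ of this coordinate by $\max\{x-1,0\}$. This saves at least $T$ on level $i$ and adds nothing on other levels. The junctions add at most $3LMAm<T$, a contradiction. Decreases, and the case $i_0<i$, are symmetric.

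(3) Let $s'=\lfloor(s+t)/2\rfloor$ and $t'=\lceil(s+t)/2\rceil$, coordinatewise. In some order, these traces have the ends of $s$ and of $t$.

Each coordinate moves in the same direction in $s'$ and $t'$, and $s'+t'=s+t$. So their total price for changes is at most that of $s$ and $t$. By convexity, the same holds for the terms $\psi$.

For one triple of coordinates at junction $j$, the parallelogram identity and (1) give
$$Q_j(s)+Q_j(t)-Q_j(s')-Q_j(t')=\tfrac12Q_j(s-t)-\tfrac12Q_j(t'-s')\ge\tfrac12\|s-t\|_2^2-A.$$
Here $Q_j(t'-s')\le2A$ because $t'-s'\in\{0,1\}^3$.

Let $\Sigma$ be the sum of the squared differences between $s$ and $t$ over all junctions and coordinates. Rounding saves at least $M(\Sigma/2-LdA)$, and it can save at most $2M$. Thus $\Sigma\le200L^3+4\le L^4$. ■

Consider an optimal trace whose range contains at least three free levels. By Lemma 15, each register changes only in its own phases. We can therefore write its state at junction $j$ as $(z_{j-2},z_{j-1},z_j)$, for a single sequence of points $z_k$.

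If the free levels of phases $k$ and $k+3$ lie in the range, then $z_k$ may be altered without paying any price. It occurs in $E_k$, $E_{k+1}$ and $E_{k+2}$. The terms containing it add up to
$$A\|z_k-z_{k-2}\|_2^2+A\|z_{k+2}-z_k\|_2^2+\sum_{i=1}^d\varphi(z_{k,i}),\tag{3}$$
because the remaining coefficient of $\|z_k\|_2^2$ is $(3k+2)+2+(2-3(k+2))=0$.

Call a phase $k$, both of whose junctions are crossed, *live* if the switch $(k,z_{k-2},z_{k-1})$ exists and both $z_{k-1}-z_{k-3}$ and $z_k-z_{k-2}$ are labels. All coordinates of $z_{k-3},\dots,z_k$ are then multiples of $R$.

**Lemma 16** *Consider a nearly shortest path between nodes that meets at least three free levels and crosses both junctions of phase $k$. If the phase is live, the path enters and leaves level $(k,0)$ by spokes. It then has at most one passage there, determined by $z_{k-3},\dots,z_k$. If the phase is not live, the path has no passage there.*

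**Proof** Take the last node of the path on level $(k,-1)$ and its first node on level $(k,1)$. In a live phase, both have spokes to the same switch. This gives a route between them of length at most $2(\Lambda-12w)+11w$. A route that does not use both spokes has length at least $2\Lambda-12w$, which is longer by at least $w>2h$. So both spokes are used, and Lemma 14 determines the passage.

If the phase is not live, at most one spoke is used. Inside a switch, the path can then run only between a port and the hub. By Lemma 14 it meets no copy. ■

The next lemma shows that multiples of $R$ hold a trace exactly in place under small disturbances. Call a sequence $\xi$ of at most $L$ elements of $\{0,\dots,m\}$ *balanced* if, at each interior index $i$, no permitted unit change of $\xi_i$ decreases
$$A(\xi_i-\xi_{i-1})^2+A(\xi_{i+1}-\xi_i)^2+\varphi(\xi_i).$$

**Lemma 17** *Let $\xi$ be balanced.*

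1. *Suppose $\xi_i,\xi_{i+1}$ are multiples of $R$, and $\xi_j$ is within $2L^2$ of a multiple of $R$, where $j>i+1$. Then $\xi_i,\dots,\xi_{j-1}$ is an arithmetic progression.*
2. *Suppose $\xi_{i-1},\xi_i,\xi_{i+1}$ are within $2L^2$ of the respective terms of an arithmetic progression of multiples of $R$. Then $\xi_i$ equals its middle term.*

**Proof** Put $\eta_i=\xi_{i-1}-2\xi_i+\xi_{i+1}$. Changing $\xi_i$ by $\pm1$ changes the quadratic terms by $2A(1\mp\eta_i)$, and changes $\varphi$ by at most $R$. Hence
$$|\eta_i|\le1+R/(2A)\le R/A.$$
At $\xi_i=0$ or $m$ one move is unavailable, but then $\eta_i\ge0$ or $\eta_i\le0$ supplies the missing inequality.

Suppose $\xi_i$ differs from a multiple of $R$ by $e$, with $0<|e|\le R/4$. Moving towards that multiple lowers $\varphi$ by at least $R/2$. Therefore
$$\eta_i\text{ has the sign of }e,\qquad|\eta_i|\ge R/(4A)-1>8L^2.\tag{4}$$
In part 2 we have $|\eta_i|\le8L^2$, so $e=0$.

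For part 1, let $e_t$ be the deviation of $\xi_t$ from the progression through $\xi_i,\xi_{i+1}$. Summing second differences gives $|e_t|\le RL^2/(2A)=R/10$. Suppose the first nonzero deviation occurs at $t<j$, say with $e_t>0$. By (4), $e_{t+1}>8L^2$ and the deviations keep increasing. So $8L^2<e_j\le R/10$, contrary to the assumption on $\xi_j$. ■

Call a free level *settled for $(u,v)$* if all nearly shortest paths from $u$ to $v$ have the same passages on it, and there is at most one such passage.

**Lemma 18** *Let $u,v$ be any vertices of $\hat G$.*

1. *On each free level, the nearly shortest paths from $u$ to $v$ have at most 24 distinct passages in total.*
2. *At most 10 free levels are not settled for $(u,v)$.*

**Proof** Define the *ends* of a vertex as follows. A node is its own end. An interior vertex of a link has the two ends of the link. A tail vertex has the node where the tail is attached. The passages of a path from $u$ to $v$ lie on a subpath from an end of $u$ to an end of $v$, and there are at most four pairs of ends.

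(1) Fix one pair of ends. By Lemma 15(1), each coordinate of each state of an optimal trace is copied from a fixed junction state or end state. By Lemma 15(3), any two optimal traces therefore differ by at most $L^2<R$ everywhere. The coordinates of a spoke are multiples of $R$. So at most one spoke can be used to enter a given free level, and at most one to leave it.

Apart from roots of hubs, there is thus at most one possible first node and one possible last node on this level that lie in switches. A passage lies between these two nodes, or between one of them and the root of its hub. By Lemma 14, each of these three options gives at most two passages. The total is at most $4\cdot3\cdot2$.

(2) Let $I$ be the interval of phases whose free levels strictly separate the ends of $u$ from the ends of $v$. At most two other free levels are met by nearly shortest paths, and levels that are never met are settled. We may assume that $I=[k_1,k_2]$ has at least three elements and that $u$ is on the lower side.

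We first claim that the traces of any two such paths differ by at most $2L^2$ in each coordinate of $z_{k_1-2},\dots,z_{k_2-1}$. It suffices to change one end at a time, at a loss of $L^2$ each. There are three kinds of link to consider.

- *A link within a level.* Lemma 15(3) applies directly.
- *A link between two levels of one phase.* We may give its two ends the same state. For a spoke, this alters only a register of price zero. A trace on the shorter range extends to the longer range at no cost. Conversely, the changes on the extra level can be moved to the adjacent level at a cost of at most $3dm=M$, because the prices differ by at most 1. So an optimal trace on the shorter range is within $M$ of optimal on the longer one, and Lemma 15(3) applies.
- *A link across a junction.* All prices on the extra level are at least $T$. By Lemma 15(2), no change is made there. So an optimal trace on the longer range restricts to an optimal trace on the shorter one, and Lemma 15(3) applies.

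This proves the claim. By (3), fixing a coordinate and a parity of the index in $z_{k_1-2},\dots,z_{k_2-1}$ gives a balanced sequence.

Among the phases $k_1+1,\dots,k_2-1$, let $a$ be the first and $b$ the last that is live for some path. By Lemma 16, those outside $[a,b]$ are settled, and all are settled if none is live. If $b-a\le5$ we are done.

Otherwise take a trace $z$ that is live at $a$. By the claim, the coordinates of $z_{b-1}$ and $z_b$ are within $2L^2$ of multiples of $R$. By Lemma 17(1), each parity class of $z_{a-3},\dots,z_{b-2}$ is an arithmetic progression in $(R\mathbb Z)^d$. By Lemma 17(2), every other trace agrees with $z$ on the indices $a-1,\dots,b-4$. Lemma 16 then settles phases $a+2,\dots,b-4$.

This leaves six phases of $[a,b]$, the phases $k_1,k_2$, and at most two outside $I$. ■

### 4.2. Verification with betweenness queries

Choose a copy uniformly. In it, choose a non-edge $e$ from a distribution attaining $\tau(H)$. Write $\gamma_e$ for $\gamma^{\hat G}_e$.

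**Lemma 19** *Each betweenness query has different answers in $\hat G$ and $\hat G+e$ with probability $O(1/(n_c\tau(H)))$.*

**Proof** Let $e$ lie in the copy $K$, and suppose $\gamma_e(u,v)>0$. A shortest path from $u$ to $v$ in $\hat G+e$ meets $K$ in a single subpath, since the links at $K$ are longer than $h$. Let this subpath run from $a$ to $b$, and replace it by a shortest path of $K$. The result is a nearly shortest path of $\hat G$ with passage $(K,a,b)$, and
$$\gamma_e(u,v)\le\gamma^H_e(a,b)\le h.\tag{5}$$
Conversely, if a shortest path of $\hat G$ has passage $(K,a,b)$, then $\gamma_e(u,v)\ge\gamma^H_e(a,b)$.

So suppose that the level of $e$ is settled for $(u,v)$. If its passage is $(K,a,b)$, then $\gamma_e(u,v)=\gamma^H_e(a,b)$. If it has no passage through $K$, then $\gamma_e(u,v)=0$.

Now fix a query $\operatorname{bet}(u,x,v)$, and let $\sigma=\delta(u,x)+\delta(x,v)-\delta(u,v)$. Adding $e$ lowers $\sigma$ by
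$$\gamma_e(u,x)+\gamma_e(x,v)-\gamma_e(u,v).\tag{6}$$
If $\sigma>2h$, then by (5) the answer never changes. Assume $\sigma\le2h$.

Take shortest paths $P_1$ from $u$ to $x$ and $P_2$ from $x$ to $v$. Follow $P_1$ until it first meets $P_2$, and then follow $P_2$. This gives a nearly shortest path $P$, and the discarded vertices are within distance $2h$ of $x$.

Consider a free level that is settled for all three pairs and is farther than $2h$ from $x$. On it, the passages of $P$ are those of $P_1$ together with those of $P_2$. Hence (6) vanishes for every $e$ on this level.

By Lemma 18(2), at most 31 free levels remain. If the answer changes, then $e$ lies on one of them and one of the three pairs covers it. By (5) and Lemma 18(1), $e$ then lies in $K$ and is covered in $H$ by $(a,b)$, for one of at most $31\cdot3\cdot24$ fixed passages $(K,a,b)$. Each of these events has probability at most $1/(n_c\tau(H))$. ■

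### 4.3. Verification with distance queries

**Lemma 20** $D(\hat G)=O(n)$.

**Proof** There are $O(n)$ edges, so by Observation 1 it suffices to cover the non-edges with $O(n)$ pairs. Any non-edge can be covered *directly*, by querying it. Also, if both $(u,a)$ and $(u,b)$ are queried and their distances differ by at least 2, then $\{a,b\}$ is covered.

Query the tip of the tail against every vertex. This covers all non-edges meeting the tail, which we now ignore.

*Step 1: reduction to one switch.* On each level, take as *corners* the zero state $o$ and the $3d$ states with one coordinate $m$ and the others zero. Query all pairs of zero states. Query each corner against all vertices within $3\Lambda$ of its level's $o$. This takes $O(n)$ queries.

Let $\{a,b\}$ be a non-edge. Choose zero states $o$ and $o'$ within $0.6\Lambda$ of $a$ and $b$ respectively. If $\delta(o,b)>3\Lambda$, then $(o,o')$ covers $\{a,b\}$. So if the non-edge is still uncovered, the distances of $a$ and $b$ to each corner of $o$'s level differ by at most 1. In particular, both lie in the *region* within $0.8\Lambda$ of $o$.

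Each vertex of this region has a *foot*, its nearest vertex in the subdivided grid of the level. It also has a *height*, its distance to the foot. Its distance to a corner is its height plus the distance from its foot to that corner. Distances from corners in the grid are $\ell_1$ distances, with coordinates measured in edges. Subtracting the distance to $o$ from the distance to another corner therefore determines one coordinate of the foot. It follows that the feet of $a$ and $b$ differ by at most 1 in each coordinate, and their heights differ by $O(1)$.

For a switch $Z$ on this level, let $Z^+$ consist of $Z$ and the vertices of its spokes that lie in the region. Outside these sets, at most three vertices have a given foot and height. The feet of different switches are far apart. So all but $O(n)$ of the remaining non-edges lie inside a single $Z^+$. Cover those $O(n)$ directly.

*Step 2: reduction to one copy.* Let $c$ be the root of the hub of $Z$. For each $b\in Z^+$, query $(u,b)$ for all $u\in Z^+$ that are farther than 2 from every copy and satisfy
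$$\delta(c,u)+\delta(u,b)\le\delta(c,b)+4.\tag{7}$$
Such a $u$ is within distance 2 of a nearly shortest path from $c$ to $b$. These paths stay in $Z$ and its spokes. By Lemma 14 they follow at most two sequences of links, and each sequence determines the path outside the copies. Degrees outside the copies are bounded. So there are $O(w)$ choices of $u$ for $b\in Z$, and $O(\Lambda)$ for $b$ on a spoke. By (2), the total is $O(n_cgw^2+n_0\Lambda)=O(n)$.

Suppose that a non-edge $\{a,b\}$ in $Z^+$ is still uncovered. Both its vertices were queried against $c$, so $\delta(c,a)$ and $\delta(c,b)$ differ by at most 1. On a shortest path from $c$ to $a$, let $u$ be the first vertex with $\delta(u,b)\ge\delta(u,a)+2$. Then $\delta(u,b)\le\delta(u,a)+3$, which implies (7). Since $(u,b)$ covers $\{a,b\}$, it was not queried. So $u$ is within distance 2 of a copy $K$.

Let $K^+$ consist of $K$ and the interiors of its legs and stem. The far end of each of these links is within $6w$ of $c$, while reaching it from $c$ through $u$ takes at least $9w-4$ steps. Both $a$ and $b$ satisfy (7) with this $u$, so both lie in $K^+$.

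*Step 3: many copies per query.* Regard each vertex of $K$ as the bottom of its leg. Cover directly the non-edges of $K^+$ that meet the stem, or that lie on the legs of equal or adjacent vertices of $K$. This takes $O(|E(H)|w^2)$ queries per copy, and $O(n)$ in total.

Call a sequence $z_{-2},\dots,z_{L-1}$ in $(R\mathbb Z\cap[0,m])^d$ *straight* if $z_j-z_{j-2}$ is a label depending only on the parity of $j$. For each straight sequence, query the following two grid vertices:

- the vertex on level $(0,0)$ whose registers $-2,-1,0$ hold $z_{-2},z_{-1},0$;
- the vertex on level $(L,0)$ whose registers $L-2,L-1,L$ hold $z_{L-2},z_{L-1},0$.

Since $L>g^2$, the number of these queries is at most $(3\rho L+1)^{2d}(gp)^2=O(n_c)$.

By Lemma 15 and (3), an optimal trace between the two vertices has the prescribed first two and last two points. Subject to that, it minimizes $A\sum_j\|z_j-z_{j-2}\|_2^2+\sum_{j,i}\varphi(z_{j,i})$. The straight sequence uniquely minimizes the first sum and makes the second zero. So every shortest path has this trace.

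A remaining non-edge $\{a,b\}$ has $a$ at height $t_a$ on the leg of $x$, and $b$ at height $t_b\ge t_a$ on the leg of $y$. Here $x,y$ lie in one copy $K$ and $\delta_H(x,y)\ge2$. Let $\alpha,\beta$ be the labels of the ports of these legs, and let their switch be $(k,z_{k-2},z_{k-1})$. Put $z_{k-3}=z_{k-1}-\alpha$ and $z_k=z_{k-2}+\beta$. These four points extend to a straight sequence, because switches lie in the middle third of the box and $R\rho L=m/3$.

By Lemmas 16 and 14, a shortest path for the corresponding query passes through $x$, $y$ and $b$ in that order. Its portion from $x$ to $b$ has length at least $2+t_b$. With the edge $\{a,b\}$, a length of $t_a+1$ would suffice. So the query covers $\{a,b\}$. ■

**Proof [Proof of Theorem 12]** The size bound is (2), and the distance bound is Lemma 20. Vertices outside the copies have degree at most $6d+4=124$. Vertices in copies have degree at most $\Delta+3$, even after $e$ is added.

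Consider an algorithm that makes at most $t$ betweenness queries. Run it on $\hat G$ and on $\hat G+e$ with the same random bits. By Lemma 19, the two runs differ with probability $O(t/(n_c\tau(H)))$. Correctness requires this probability to be at least $1/3$. Thus $t=\Omega(n_c\tau(H))$, and (2) gives the stated bound. ■

**Proof [Proof of Theorem 2]** For part 1, apply Theorem 12 to the graph of Theorem 4, with $N=|V(H)|$. Then $\log n=O(k^3)$ and $B(\hat G)=\Omega(n2^k/k^{13})$. For part 2, apply it to the star with $\Delta-3$ leaves, using Observation 2. ■

## 5. Open problems

For a sufficiently large constant degree, Theorem 2 gives graphs with $B/D\ge2^{\Omega((\log n)^{1/3})}$, while Theorem 1 bounds this ratio by $2^{O(\sqrt{\log n\log\log n})}$. Which exponent is right? By Theorem 12, a better exponent in the distance lower bound, on bounded-degree graphs of polylogarithmic diameter, would carry over to the separation.

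Our graphs have large diameter, and some dependence on the diameter is unavoidable. Once the edges of $\hat G$ are known to be present, the queries $\operatorname{bet}(u,v_i,v_{i+1})$ along a shortest path from $u$ certify its length. It would be interesting to find the largest possible gap for a given diameter, and to decide whether a growing gap occurs on planar graphs. We also do not know whether the worst-case complexities of the two oracles differ on unweighted graphs of a given size and degree.
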